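# Uniqueness in Seriation with Duplications and the Critical Decay Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seriation with duplications asks for a sequence over $n$ elements, given similarities that have been summed over all copies of each element. The similarity matrix between copies is unknown, and is only required to be nonnegative and strong Robinson. We ask how many copies this problem tolerates before the true sequence stops being its only solution. With more than $n/2$ copies per element, one fixed sequence solves every instance. For a random sequence and similarities decaying as $d^{-\gamma}$, with $0<\gamma<2$, we show that this trivial bound is tight up to logarithmic factors if and only if $\gamma\ge1$. When $\gamma\ge 1$, the solution is unique up to $n/\mathrm{polylog}\,n$ copies, and can be found in polynomial time up to $n^{1-\delta}$ copies. When $\gamma<1$, an explicit sequence, chosen without looking at the data, already solves the problem with polynomially fewer copies. The critical exponent $\gamma=1$ is the one usually associated with Hi-C data.

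## 1. Introduction

Seriation recovers a linear order from similarities that decay with distance (Robinson, 1951). Recanati, Servant, Vert and d'Aspremont (2018) extended it to sequences with repeated elements, in order to reconstruct cancer genomes from Hi-C experiments. Such an experiment cannot distinguish the copies of a genomic bin, so it reports their summed contacts. The model rests on the following structure.

**Definition 1.1.** A symmetric matrix $S$ is *strong-R* if $S_{kl}\le S_{k'l'}$ whenever $|k-l|>|k'-l'|$.

Entries may vary along a diagonal. This follows the text, figures and algorithms of Recanati et al., whose displayed definition has a weak inequality between the distances.

A word $w\in[n]^N$ has *letters* in $[n]$ and *positions* in $[N]$. We write $L_i$ for the set of positions of letter $i$, and $c_i=|L_i|\ge1$ for its count. Let
$$A(w,S)_{ij}=\sum_{k\in L_i,\ l\in L_j}S_{kl}.$$
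Given $A$ and the counts, seriation with duplications reads
$$
\begin{array}{ll}
\text{find} & \text{a word } w' \text{ with these counts and a strong-R matrix } S'\ge0\\
\text{such that} & A(w',S')_{ij}=A_{ij}\quad\text{for all } i\ne j.
\end{array}\tag{SD}
$$
We then say that $w'$ *solves* (SD). The original problem also has equations for $i=j$. We omit them because a power law does not define self-similarities. This makes our uniqueness theorem stronger, and Section 4 discusses its effect on the negative results.

Problem (SD) has about $N^2/2$ real unknowns and only about $n^2/2$ equations, so it is not clear that it determines the word. Recanati et al. ran an alternating projection method on random words, with $S_{kl}=|k-l|^{-\gamma}$ and $\gamma\in\{0.1,0.5,1\}$. Recovery was poor at $N/n=4$, and they suggested that the problem becomes degenerate. Genome-wide Hi-C contacts follow such a law with $\gamma$ close to $1$ (Lieberman-Aiden et al., 2009).

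Without duplications, noiseless seriation is solved by a spectral method (Atkins et al., 1998). Optimal rates and recovery thresholds are known in several noisy models (Issartel et al., 2024; Bagaria et al., 2020; Ding et al., 2019). With repeated letters and a known $0/1$ band matrix $S$, Khalife et al. (2024) study ambiguity and show that realizability is NP-hard. Belyaeva et al. (2022) and Cifuentes et al. (2024) study the identifiability of three-dimensional structure from summed diploid Hi-C data, using additional measurements. Closest in technique is the reconstruction of a random hypergraph from its graph projection (Bresler et al., 2024, 2025), and we also locate hidden structure through cliques and first moment bounds. In all these works on summed data, the map from the hidden object to the observation is known. In (SD), each competing word may choose its own matrix. We know of no published uniqueness theorem for (SD).

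We prove matching positive and negative results. Section 2 shows uniqueness for a large class of matrices, which need not be Toeplitz. Section 3 gives a reconstruction algorithm, and Section 4 constructs spurious solutions. For a power law and a uniformly random word with $c$ copies of each letter, the following holds with high probability.

| Decay | Unique up to reversal | Spurious solutions |
|---|---|---|
| $1\le\gamma<2$ | $c\le n/(\log n)^{C_\gamma}$ | $c>n/2$ |
| $0<\gamma<1$ | $c\le n^{1-C_0(1-\gamma)}$ | $c=n^{\alpha+o(1)}$, for any $\max\{\frac23,\frac{1+\gamma}{3-\gamma}\}<\alpha<1$ |

The last entry is for $n$ a power of two and a suitable $c$. Thus the exponent of $n$ equals $1$ for $1\le\gamma<2$, and both bounds on it drop linearly as $\gamma$ falls below $1$.

## 2. Uniqueness

### 2.1. Problem setting

Let $\underline S_d$ and $\overline S_d$ be the smallest and largest entries of $S$ on diagonal $d$, that is, with $|k-l|=d$.

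**Definition 2.1.** For $0<\beta<2$ and $M\ge1$, a nonnegative strong-R matrix belongs to $\mathcal S_N(\beta,M)$ if
$$\underline S_d-\overline S_{d+1}\ge d^{-1-\beta}\quad(1\le d\le N-2),\qquad \sum_{d\ge1}\overline S_d\le M.$$

The true word $w$ is uniform among words with the given counts, and $\bar c=\max_ic_i$. "With high probability" means with probability tending to one as $N\to\infty$. The counts, $M$ and the integer $h$ below may depend on $N$.

**Theorem 2.2.** *For each $\beta\in(0,2)$ there is a constant $C$ with the following property. Suppose that, for some integer $2\le h\le\log N$,*
$$\bar c^{\,2}\,(M\log N)^C\le N^{1-1/h}.\tag{1}$$
*Then with high probability, for every $S\in\mathcal S_N(\beta,M)$, the only words solving (SD) for $A=A(w,S)$ are $w$ and its reversal.*

The parameter $h$ governs the running time in Section 3. For uniqueness one takes $h=\lfloor\log N\rfloor$, so that $N^{1/h}\le e^2$.

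**Corollary 2.3.** *The uniqueness statements in the table hold, with an absolute constant $C_0$.*

**Proof.** The matrix $(2^{\gamma+1}/\gamma)|k-l|^{-\gamma}$, with a large enough diagonal, lies in $\mathcal S_N(\max(\gamma,1),M)$. Here $M=O(\log N)$ if $\gamma\ge1$, and $M=O(N^{1-\gamma})$ otherwise. Since $c^2/N=c/n$ and $N\le n^2$, condition (1) holds in both cases. ∎

### 2.2. Generic words

Throughout, $N$ is large enough in terms of $\beta$, and we do not optimize exponents. Set $\lambda=\log N$ and $\Lambda=M\lambda$. Let $K$ be the least power of two with $K^{2-\beta}\ge\Lambda^{12}$, and put
$$K_j=K^{10^j},\qquad R=K_6,\qquad Q=K_7,\qquad \varepsilon=K^{-4},\qquad v=5h.$$
We choose $C$ so that $Q^{10}\le\Lambda^C$. Definition 2.1 gives, for $d\le2K$,
$$\underline S_d-\overline S_{d+1}\ge10\varepsilon,\qquad \underline S_d\ge d^{-\beta}/8,\tag{2}$$
where the second bound sums the gaps from $d$ to $2d-1$.

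The *excess* of a set of positions is its size minus the number of distinct letters it carries. Let $\nu_{ij}(t)$ count the pairs in $L_i\times L_j$ at distance at most $t$.

**Definition 2.4.** The word $w$ is *generic* if the following hold.

- **(G1)** A set covered by $s\le Q$ intervals of length at most $Q$ has excess at most $(2-1/h)s$.
- **(G2)** $\nu_{ij}(t)\le\lambda^3(1+t/Q)$ for all $i\ne j$ and $t\ge1$.
- **(G3)** If $I$ consists of the first $Q$ or the last $Q$ positions, then $I$ has excess $0$, and its union with any interval of length $Q$ has excess at most $1$.

Under (1), $w$ is generic with high probability (Lemma 6.2). The rest of the argument is deterministic, so we fix a generic $w$, a matrix $S\in\mathcal S_N(\beta,M)$, and $A=A(w,S)$.

By (G1), an interval of length at most $Q$ contains at most one pair of equal letters. Two such intervals that share four letters must intersect.

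Let $H_T$ be the graph joining two distinct letters when they occur within distance $T$ in $w$. Since $\overline S_d\le M/d$, (G2) gives, for $i\ne j$ and $1\le T\le Q$,
$$\sum_{\substack{k\in L_i,\ l\in L_j\\|k-l|\ge T}}S_{kl}\ \le\sum_{\substack{D=T,2T,4T,\dots\\ D<N}}\frac MD\,\lambda^3\Big(1+\frac{2D}Q\Big)\le\frac{\Lambda^5}T.\tag{3}$$
In particular $A_{ij}\le\Lambda^5$, and $\{i,j\}$ is an edge of $H_{K_3}$ whenever $A_{ij}>\Lambda^5/K_3$.

**Lemma 2.5.** *Let $X,Y$ be sets of at most $K_2$ letters.*

*(a) At most $6hK|X|+2h|Y|$ pairs in $X\times Y$ are edges of $H_K$.*

*(b) If $X$ is a clique of $H_{K_3}$ and $|X|>4h+1$, then all its letters occur in one interval of $w$ of diameter at most $K_2K_3$.*

Two positions are *twins* if they carry the same letter and are within distance $2R$. A position has at most one twin, and is *single* if it has none. A *site* is a pair of twins or a single position. A letter is *simple* if all its copies are single.

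Let $P$ be a site with letter $x$. A position $l\notin P$ within distance $R$ of $P$ is *regular for $P$* if $w_l$ is simple and every pair in $L_x\times L_{w_l}$ at distance at most $R$ lies in $P\times\{l\}$. In that case (3) gives
$$0\le A_{x,w_l}-\sum_{k\in P}S_{kl}\le\Lambda^5/R\le\varepsilon.\tag{4}$$

**Lemma 2.6.** *All but at most $v$ positions within distance $R$ of a site are regular for it. If $k$ is among the first or last $Q/2$ positions, then $w_k$ is simple, and every $l\neq k$ within distance $R$ is regular for $\{k\}$.*

Both lemmas are proved in the Supplementary Material, §6.2.

### 2.3. Aligning a solution with the true word

Let $(w',S')$ solve (SD), and let $g(d)=\overline{S'}_d$. Every entry of $S'$ on a diagonal before $d$ is at least $g(d)$. We use $p,q$ for positions of $w'$ and $k,l$ for positions of $w$.

The word $w'$ is arbitrary, and could try to build the large entries of $A$ from many small, distant contributions. We first rule this out, using nonnegativity and the mass bound $\sum_{i\ne j}A_{ij}\le2NM$.

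**Lemma 2.7.** *There is an integer $t\in[K/8,K_2]$ with $t^2g(t)\ge\Lambda^{10}$.*

**Proof.** Suppose not. At least $3N/4$ positions $k\le N-K$ are single. Each has at least $K-v$ regular positions among the next $K$, and the resulting letter pairs are all distinct. So $H_K$ has at least $NK/2$ edges, each with $A_{ij}\ge K^{-\beta}/8$. We split the contributions of $S'$ to these edges by distance in $w'$.

*Short and middle distances.* Discard the at most $NK/8$ edges whose letters occur at distance less than $K/8$ in $w'$. Distances in $[K/8,K_2]$ contribute in total at most $N\sum_{d\ge K/8}\Lambda^{10}/d^2\le16N\Lambda^{10}/K$.

*Long distances.* There are at most $2\lambda$ scales $D=K_2,2K_2,4K_2,\dots$ below $N$. At scale $D$, cut $w'$ into blocks of length $D$, the last possibly shorter. Link each block to the next two. A pair at distance in $[D,2D)$ lies in two linked blocks.

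Call the $K_1+1$ most frequent letters of a block its *leading* letters. For linked blocks $U,V$, in either order, discard the edges joining a leading letter of $U$ to a letter of $V$. Splitting the letters of $V$ into $D/K_2$ groups and applying Lemma 2.5(a) shows that there are at most $3hD$ such edges. Each scale has at most $8N/D$ ordered links. In total we discard at most $48h\lambda N\le NK/8$ further edges.

Now sort the letters of $U$ by decreasing multiplicity and omit the first. Let $m_U$ be the total multiplicity of the others, and cut them into consecutive groups $X_0,X_1,\dots$ of $K_1$ letters, the last possibly smaller. For $a\ge1$, each multiplicity in $X_a$ is at most the average multiplicity in $X_{a-1}$. The largest multiplicities in $X_1,X_2,\dots$ therefore sum to at most $m_U/K_1$. By Lemma 2.5(a), the number of pairs in $U\times V$ whose letters are not leading and form an edge of $H_K$ is at most
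$$8hKK_1\,\frac{m_Um_V}{K_1^2}\le\frac{4hK}{K_1}(m_U^2+m_V^2).$$
Each such pair at distance at least $D$ contributes at most $g(D)$.

Inside $U$ there are at least $m_U^2$ ordered pairs with distinct letters, each with entry at least $g(D)$. Hence $g(D)\sum_Um_U^2\le2NM$. Since a block has at most four links, long distances contribute at most $64h\lambda KMN/K_1\le N/K$ to the remaining edges.

At least $NK/4$ edges remain, so $NK^{1-\beta}/32\le17N\Lambda^{10}/K$. This contradicts $K^{2-\beta}\ge\Lambda^{12}$. ∎

**Lemma 2.8.** *There is a map $\pi:[N]\to[N]$ with $w_{\pi(p)}=w'_p$ and $|\pi(p+1)-\pi(p)|\le K_4$ such that, for every site $P$ and every $l$ regular for $P$,*
$$\Big|\sum_{k\in P}S_{kl}-\sum_{p\in\pi^{-1}(P),\ q\in\pi^{-1}(l)}S'_{pq}\Big|\le\varepsilon.\tag{5}$$

**Proof.** Take $t$ from Lemma 2.7, and call $t$ consecutive positions of $w'$ a *window*. Entries within a window are at least $g(t)\ge\Lambda^{10}/K_2^2>\Lambda^5/K_3$. The letters of a window therefore form a clique $X$ of $H_{K_3}$.

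*Windows contain many letters.* We claim that $\sum_{y\in X\setminus\{x\}}A_{xy}\le\Lambda^7$ for each $x\in X$. If $|X|\le4h+1$, this follows from $A_{xy}\le\Lambda^5$. Otherwise Lemma 2.5(b), Lemma 2.6 and (4) bound the sum by $v\Lambda^5+4M+K_2\Lambda^5/R\le\Lambda^7$.

If $x$ has multiplicity $m$ in the window, it follows that $m(t-m)g(t)\le\Lambda^7$. Thus
$$m\le2t/\Lambda^3\quad\text{or}\quad m\ge t-2t/\Lambda^3.$$
Shifting the window changes $m$ by at most one, so the second case would persist in every window. Then $c_x\ge N/4$, contradicting (G1). So the first case always holds, and every window has at least $\Lambda^3/2$ distinct letters.

*The map.* Lemma 2.5(b) assigns to each window an interval of $w$, of diameter at most $K_2K_3$, containing its letters. Consecutive windows share four letters, so their intervals intersect. Let $\pi(p)$ be a copy of $w'_p$ in the interval of the window starting at $\min(p,N-t+1)$. Then $|\pi(p+1)-\pi(p)|\le2K_2K_3\le K_4$.

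Each $p\in\pi^{-1}(k)$ contributes at least $g(t)$ to some $A_{w_k,y}$, where $y\neq w_k$ occurs within $K_2K_3$ of $k$. Hence $|\pi^{-1}(k)|\le2K_2K_3\Lambda^5/g(t)\le K_4$. The pair counts of $w'$ therefore satisfy
$$\nu'_{ij}(d)\le K_4^2\,\nu_{ij}(K_4d)\le K_4^3\lambda^3(1+d/Q).$$

*The tail of $S'$.* Let $t\le d<N$. An interval of $d$ positions is covered by at most $2d/t$ windows, so no letter fills more than half of it. It thus contains at least $d^2/2$ ordered pairs with distinct letters. Applying the mass bound to $\lfloor N/d\rfloor$ disjoint such intervals gives $g(d)\le8M/d$.

As in (3), pairs at distance at least $K_5$ in $w'$ now contribute at most $8K_4^3\Lambda^5/K_5\le\varepsilon$ to any off-diagonal entry of $A$. Closer pairs have images within distance $K_4K_5\le R$. Let $x$ be the letter of $P$. By regularity and (4), both sums in (5) lie in $[A_{x,w_l}-\varepsilon,\,A_{x,w_l}]$. ∎

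### 2.4. Recovering the exact order

**Lemma 2.9.** *Every site $P$ has exactly $|P|$ preimages under $\pi$.*

**Proof.** Every site has a regular position within distance $v$, so it has a preimage by (2) and (5). The two words have the same counts. Hence each copy $l$ of a simple letter has exactly one preimage, which we denote by $\sigma(l)$. As there are $N$ preimages in all, it suffices to show that a pair of twins has at least two.

For $u\le K$, consider $u+1$ consecutive positions of $w'$ containing $\sigma(1)$. By Lemma 2.6, their images are distinct and regular for each other. Two images are at distance at least $u$, so by (5) some entry of $S'$ on a diagonal at most $u$ is at most $\overline S_u+\varepsilon$. Consequently
$$g(u+1)\le\overline S_u+\varepsilon.\tag{6}$$

Choose $u\in[2v,K]$ with $\overline S_u\le\frac32\underline S_{u+3v}$. Such a $u$ exists. Otherwise $\overline S_{u+3v+1}\le\frac23\overline S_u$ throughout this range, which gives $\overline S_K\le M(2/3)^{\sqrt K}$ and contradicts (2).

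Let $P=\{k_1<k_2\}$ be twins. They are far from both ends, by Lemma 2.6. We claim that at least $2u+2v-3$ positions $l\notin P$ within distance $u+v$ of $P$ satisfy
$$S_{k_1l}+S_{k_2l}\ge\overline S_u+3\varepsilon.$$
If $k_2-k_1\ge2v$, take the positions within distance $u-1$ of $P$. Otherwise take the $u+v$ positions on each side of $[k_1,k_2]$, where the sum is at least $2\underline S_{u+3v}\ge\frac43\overline S_u$.

More than $2u$ of these positions are regular. If $P$ had only one preimage $p$, then (5) would give $S'_{p,\sigma(l)}\ge\overline S_u+2\varepsilon$ for all of them. One of the positions $\sigma(l)$ is farther than $u$ from $p$, contradicting (6). ∎

We now write $\sigma(k)$ for the preimage of any single position $k$, and set $\theta_d=(\underline S_d+\overline S_{d+1})/2$.

**Proof of Theorem 2.2.** Let $d\le K$. Since $S'$ is strong-R, either all its entries on diagonal $d$ are at least $\theta_d$, or all its entries beyond diagonal $d$ are below $\theta_d$. By (2) and (5), one of the following statements therefore holds for all single $k$ and all $l$ regular for $\{k\}$:
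$$
\begin{aligned}
(\mathrm I_d)&\quad |\sigma(k)-\sigma(l)|=d\ \Longrightarrow\ |k-l|\le d,\\
(\mathrm{II}_d)&\quad |k-l|=d\ \Longrightarrow\ |\sigma(k)-\sigma(l)|\le d.
\end{aligned}
$$

*The ends.* Near the ends, all nearby positions are regular. Under $(\mathrm I_1)$, the neighbors of $\sigma(k)$ for $k\le K_5$ can only be $\sigma(k\pm1)$. So $\sigma(1)$ is an endpoint, and $\sigma(1),\dots,\sigma(K_5)$ are consecutive. Under $(\mathrm{II}_1)$ these positions are again consecutive. A second neighbor of $\sigma(1)$ would have image at most $1+K_4$, and so would be among them, which is impossible. Thus $\sigma(1)$ is again an endpoint.

The same argument applies at the other end. After reversing $w'$ if necessary, $\sigma$ fixes the first and last $K_5$ positions.

*Single positions.* One of the two statements holds for all $d$ in a set $E\subset[K]$ with $|E|\ge K/2>2v$. Let $k$ be single and not among the last $K_5$ positions.

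If the statement is $(\mathrm{II}_d)$, some $l=k+d$ with $d\in E$ is regular for $\{k\}$. Then $\sigma(k)-k\ge\sigma(l)-l$. Iterating until we reach the last $K_5$ positions gives $\sigma(k)\ge k$. Moving left gives $\sigma(k)\le k$.

If the statement is $(\mathrm I_d)$, some $l=\pi(\sigma(k)+d)$ with $d\in E$ is regular for $\{k\}$, because each position has at most two preimages. Then $k-\sigma(k)\ge l-\sigma(l)$. Iterating along $w'$, in both directions, again gives $\sigma(k)=k$.

*Twins.* Let $k$ be a twin. The preimage of each single position is itself, so $\pi(k)$ is a twin. Some single position lies within distance $2$ of $k$, so $|\pi(k)-k|\le2K_4+2$. Only one pair of twins is that close to $k$. Hence $w'_k=w_{\pi(k)}=w_k$, and $w'=w$. ∎

## 3. Reconstruction Algorithm

For a fixed word $w'$, (SD) is a linear program in $S'$. By Theorem 2.2, it suffices to produce a short list of words containing $w$. Let $b=8v$ and $\theta_0=\infty$. Given a partial labeling of the positions, we use two tests.

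- A letter $x$ *fits* $k$ if, for more than $6v$ values $d\in[b]$, position $k-d$ has a label $y\ne x$ with $\theta_d\le A_{xy}<\theta_{d-1}$.
- A letter $x$ is *admissible* at $k$ if $A_{xy}\ge\theta_d$ for every label $y\ne x$ at a distance $d\in[b]$ from $k$.

**Algorithm 1.** *Input:* $A$, the counts and $h$. For each guess of $R\le N$, of $w_1,\dots,w_b$, and of the ranks of $\theta_1,\dots,\theta_b$ among the entries of $A$:

1. For $k=b+1,\dots,N$, label $k$ with the letter that fits it, if there is exactly one. Otherwise leave it blank.
2. Using these labels, list the admissible letters at each blank. If there are several, remove those admissible at another position within distance $R$. Fill the blank if one letter remains, and otherwise abandon the guess.
3. Return the word if it solves (SD).

**Proposition 3.1.** *Under the assumptions of Theorem 2.2, with high probability Algorithm 1 returns $w$ or its reversal, using $N^{O(h)}$ operations and linear programs of polynomial size.*

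For power laws with $1\le\gamma<2$ and $c\le n^{1-\delta}$, we may take $h=\lceil3/\delta\rceil$, so the algorithm is polynomial. It is quasi-polynomial in the whole range of Theorem 2.2.

**Proof.** There are $N^{O(h)}$ guesses, and step 3 rejects wrong words. It remains to show that the correct guess produces $w$.

Suppose that the labels so far are correct and that $x$ passes either test at $k$, with more than $v+1$ labels supporting it. These labels and $x$ form a clique of $H_{K_3}$. Its interval from Lemma 2.5(b) shares four letters with $[k-b,k+b]$, so $x$ has a site within distance $K_4$ of $k$. At most one letter $z$ has twins within $Q/4$ of $k$.

*Step 1.* We show by induction that labels are correct and that any $b$ consecutive positions contain at most four blanks. Suppose $x$ has a single copy $k'$ within $K_4$ of $k$, and $k-d$ is regular for $\{k'\}$. By (2) and (4), the comparison at $d$ succeeds exactly when $|k'-(k-d)|=d$.

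If $k'\ne k$, at most $v+1$ comparisons succeed. If $k'=k$, at least $b-v-4>6v$ succeed. So only $w_k$ and $z$ can fit $k$, and $w_k$ fits when $k$ is single. When $k$ is a twin, $w_k=z$. Any label is therefore correct, and a blank is either a twin or a position that $z$ fits.

The letter $z$ cannot fit two positions within distance $b/2$. Their two sets of more than $6v$ supporting positions would lie in an interval of length $12v$ and overlap, placing one entry of $A$ in two disjoint ranges. This gives the bound of four blanks.

*Step 2.* Blanks are near twins, hence far from the ends. The true letter is always admissible. A letter whose nearby site is a single position $k'\ne k$ is not admissible at $k$: it fails at a regular labeled position on the side of $k$ away from $k'$.

So the list at a blank is $\{w_k\}$ or $\{w_k,z\}$ with $z\ne w_k$. In the second case $z$ is admissible at one of its own positions, within $K_4$ of $k$. The letter $w_k$ has no other copy within $Q/4$ of $k$, so it is admissible at no other position within $R$. Step 2 therefore selects $w_k$. ∎

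## 4. Spurious Solutions

In this section all counts equal $c$, and $S_{kl}=|k-l|^{-\gamma}$ for $k\ne l$.

### 4.1. About $n$ copies

**Proposition 4.1.** *(a) If $c>n/2$, one fixed word solves (SD) for every symmetric $A\ge0$.*

*(b) Let $\gamma>0$, let the diagonal of $S$ be any constant at least $1$, and let $c\ge n\log^2N$. With high probability, every word obtained from $w$ by exchanging two adjacent letters solves (SD), including the equations for $i=j$.*

**Proof.** (a) Take an Euler tour of the complete graph on $[n]$, with a perfect matching added if $n$ is even. It uses each letter at most $\lfloor n/2\rfloor+1\le c$ times. Append the unused copies. Put $A_{ij}$ on one adjacent pair with letters $i,j$, set the other off-diagonal entries to zero, and take a large diagonal.

(b) An exchange alters each entry of $A(w,S)$ by at most $8$. The entries on diagonal $2$ can be moved independently by up to $\eta=2^{-\gamma}-3^{-\gamma}$ while $S$ stays strong-R. So it suffices that each $(i,j)$ equals $(w_k,w_{k+2})$ for at least $8/\eta+4$ values of $k$.

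Reveal the letters at positions $k\equiv1\pmod4$ with $k\le N-2$. By inequality (7) in §6.1, each letter occurs there between $c/8$ and $c/2$ times. The number of these $k$ with $(w_k,w_{k+2})=(i,j)$ is then hypergeometric, with mean at least $c/(16n)\ge\lambda^2/16$. A second use of (7) finishes the proof. ∎

### 4.2. Slow decay

When $\gamma<1$, distant pairs dominate and make $A$ nearly constant off the diagonal. We exploit this with a word in which almost all pairs of letters meet with exactly the same total weight. Define the *weight* of distinct letters $i,j$ as
$$\sum_{k\in L_i,\ l\in L_j}\max(q-|k-l|,0).$$

**Lemma 4.2.** *Let $q=2^r$, $p=2^s$ and $n=pq$, with $2\le r\le s$. There is a word $w^\circ$ with $c=(r+1)(s+1)p$ copies of each letter in which every pair has weight at most $W=(r+1)(s+1)q$, and every pair of smaller weight occurs in adjacent positions.*

The construction is in §6.3. The word is a $(q-1)$-radius sequence (see Jaromczyk et al., 2011), with an added balance property akin to universal cycles for block designs (Dewar and Stevens, 2012).

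**Proposition 4.3.** *The word $w^\circ$ solves (SD) for every symmetric $A$ whose off-diagonal entries lie in $[a,(1+1/q)a]$ for some $a>0$.*

**Proof.** For positions at distance $1\le d<q$ with letters $i,j$, set
$$S'_{kl}=\frac aW\,(q-d+\xi_{ij}),\qquad \xi_{ij}=\xi_{ji}\in[0,1],\quad \xi_{ii}=0.$$
Set more distant entries to zero. With a large diagonal this matrix is strong-R, and it remains so if entries on diagonal $1$ are increased.

A pair of weight $W$ occurs at least $W/q$ times at distance less than $q$. As $\xi_{ij}$ ranges over $[0,1]$, its total covers $[a,(1+1/q)a]$. For a pair of smaller weight, take $\xi_{ij}=0$. Its total is then below $a$, and we add the remainder to one adjacent occurrence. ∎

**Theorem 4.4.** *Let $0<\gamma<1$ and $\max\{\frac23,\frac{1+\gamma}{3-\gamma}\}<\alpha<1$. As $n\to\infty$ along powers of two, there are $c=n^{\alpha+o(1)}$ and a word $w^\circ$, depending only on $n$ and $\alpha$, such that $w^\circ$ solves (SD) for $A(w,S)$ with high probability.*

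**Proof.** Apply Lemma 4.2 with $n^{1-\alpha}\le q<2n^{1-\alpha}$, and let $\rho=c^2/N\le1$. Put $f(t)=t^{-\gamma}$ for $t<N$, and $f(N)=0$. Summation by parts gives
$$A_{ij}=\sum_{t<N}\big(f(t)-f(t+1)\big)\,\nu_{ij}(t).$$
The sums of $f(t)-f(t+1)$ against $1$, $\sqrt t$ and $t$ are respectively $1$, $O(\lambda(1+N^{1/2-\gamma}))$ and $\Theta(N^{1-\gamma})$. By Lemma 6.1, with high probability all off-diagonal entries satisfy
$$A_{ij}=\mu+O\big(\lambda^3(1+\mu/\sqrt c)\big),$$
for a common value $\mu=\Theta(\rho N^{1-\gamma})=n^{\alpha(2-\gamma)-\gamma+o(1)}$. Here we used $\sqrt\rho\,N^{1/2-\gamma}=\Theta(\mu/c)$.

The conditions on $\alpha$ say that both $\sqrt c$ and $\mu$ exceed $q$ by a power of $n$. Hence $A_{ij}=\mu(1+o(1/q))$, and Proposition 4.3 applies. ∎

Proposition 4.1(a) and Theorem 4.4 also satisfy the equations for $i=j$ when the true self-similarities are large enough, since the diagonal of $S'$ then absorbs the difference. These results concern (SD), where the matrix is unknown. They do not exclude recovery by a method that is given the exact power law.

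## 5. Conclusion

For power laws with $1\le\gamma<2$, the strong-R hypothesis alone identifies a random word until each element has about $n$ copies, up to logarithmic factors. This holds with or without the diagonal equations. For $\gamma<1$, the off-diagonal data are explained polynomially earlier by a word unrelated to the truth.

The results are asymptotic and noiseless, and random words lack the long repeated segments of real cancer genomes. We have not determined the exact threshold for $\gamma<1$, nor whether observing a bounded diagonal raises it. We also leave open the case $\gamma\ge2$, where the proof of Lemma 2.7 does not apply, and polynomial-time reconstruction at $n/\mathrm{polylog}\,n$ copies.

## 6. Supplementary Material

### 6.1. Random words

Let $X$ be the sum of a uniform sample, drawn without replacement, from numbers in $[0,B]$, and let $m=\mathbb EX$. Bernstein's inequality holds for such samples (Hoeffding, 1963, Theorem 4). With probability at least $1-2N^{-4}$, it gives
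$$|X-m|\le3\big(\sqrt{Bm\lambda}+B\lambda\big).\tag{7}$$

**Lemma 6.1.** *Let $\rho=\bar c^{\,2}/N\le1$. With high probability, $\nu_{ij}(t)=O(\lambda^2(1+\rho t))$ for all $i\ne j$ and $t<N$. If all counts equal $c$, there are also numbers $m(t)\in[\rho t,4\rho t]$ such that*
$$\nu_{ij}(t)=m(t)+O\big(\lambda^2(1+\sqrt{\rho t}+\rho t/\sqrt c)\big).$$

**Proof.** We apply (7) to $O(N^3)$ sums. Fix $i$ and $t$, and let $a_l$ count the copies of $i$ at distance between $1$ and $t$ from $l$. Then $a_l\le B=O(\lambda+\rho t/\bar c)$.

Given $L_i$, the sum $\nu_{ij}(t)=\sum_{l\in L_j}a_l$ has mean
$$\frac{c_j}{N-c_i}\sum_{l\notin L_i}a_l\le4\rho t.$$
By (7), it deviates from this mean by $O(\lambda^2(1+\sqrt{\rho t}+\rho t/\sqrt{\bar c}))$. This proves the first claim.

For equal counts, let $e_k\in[t,2t]$ be the number of positions at distance between $1$ and $t$ from $k$, and let $\bar e$ be its average. By (7),
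$$\sum_la_l=\sum_{k\in L_i}e_k=c\bar e+O(t\lambda\sqrt c).$$
Also $\sum_{l\in L_i}a_l\le cB$. The conditional mean is therefore $m(t)+O(\lambda\rho t/\sqrt c+B)$, with $m(t)=c^2\bar e/(N-c)$. ∎

**Lemma 6.2.** *Under (1), $w$ is generic with high probability.*

**Proof.** We have $\bar c\le N^{(1-1/h)/2}Q^{-5}$ and $\rho\le Q^{-10}$. So (G2) follows from Lemma 6.1.

Reveal one at a time the letters of a fixed set $J$ of at most $Q^2$ positions. Each repeats an earlier letter with conditional probability at most $2|J|\bar c/N$. The excess of $J$ is thus at least $e$ with probability at most $(2|J|^2\bar c/N)^e$.

Excess is monotone under inclusion, so for (G1) we need only consider the at most $N^s$ unions of $s$ intervals of length $Q$. Since $(2-1/h)(1+1/h)\ge2$, the probability of excess at least $e>(2-1/h)s$ is at most
$$(2/Q)^eN^{-e(1+1/h)/2}\le(2/Q)^sN^{-s}.$$
Summing over the unions and over $s$ gives $o(1)$. The same estimate bounds the failure probability of (G3) by $O(Q^2\bar c/N+Q^4\rho)=o(1)$. ∎

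### 6.2. Local structure of generic words

**Proof of Lemma 2.5.** Let $X$ be a set of at most $R$ letters, and let $T\le R$. List the positions carrying letters of $X$, and cut the list at every gap larger than $T$. The pieces with at least two positions are the *$T$-clusters* of $X$.

These clusters contain at most $2h|X|$ positions. Otherwise, choose a set $J$ with $2h|X|<|J|\le2h|X|+2$, made of whole clusters and at most one initial segment of a cluster, of size at least two. It is covered by at most $|J|/2$ intervals of length at most $Q$. Then (G1) gives $|J|-|X|\le(2-1/h)|J|/2$, a contradiction.

We may therefore apply (G1) to the union of all clusters. If their sizes are $x_1\ge x_2\ge\cdots$, we obtain
$$\sum_ae_a\le|X|,\qquad\text{where } e_a=x_a-2+1/h.\tag{8}$$

(a) Represent each pair by positions $k,l$ within distance $K$, with $w_k\in X$ and $w_l\in Y$. At most $4hK|X|$ representatives have $k$ in a $2K$-cluster of $X$. For the others, $l$ determines $k$, and $l$ lies in a $K$-cluster of $X\cup Y$. There are at most $2h(|X|+|Y|)$ of these.

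(b) Take $T=K_3$ and $m=|X|$. Every two letters of $X$ share a cluster, and $\binom x2=1+(x-2)(x+1)/2$. Hence
$$\binom m2\le\sum_a\binom{x_a}2\le m\max\Big(h,\frac{x_1+1}2\Big).$$
This forces $x_1\ge m-2$. By (8), $x_1\le m+1$ and $\sum_{a\ge2}e_a\le4$. A letter absent from the first cluster would meet all the others in the remaining clusters, giving
$$m-1\le\sum_{a\ge2}(x_a-1)\le h\sum_{a\ge2}e_a\le4h.$$
This is excluded. So the first cluster contains every letter, and its diameter is at most $mK_3$. ∎

**Proof of Lemma 2.6.** Let $P$ be a site with letter $x$, and let $I$ be the set of positions within $3R$ of $P$. Set aside $P$ and the possible pair of equal letters in $I$, at most four positions in all. Every other $l$ within $R$ of $P$ is the only copy of its letter in $I$. It can fail to be regular in two ways.

First, $w_l$ may have a pair of twins, necessarily outside $I$. If $m$ positions fail in this way, they and these pairs have excess $2m$ and are covered by $m+1$ intervals. By (G1), $m\le2h-1$.

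Second, some $(k',l')\in L_x\times L_{w_l}$ outside $P\times\{l\}$ may be at distance at most $R$. If $l'=l$, then $k'$ is within $2R$ of $P$ and so belongs to $P$, which is excluded. Hence $l'\notin I$ and $k'\notin P$. Suppose $m$ positions fail in this way, using $s\le m$ distinct positions $k'$. The positions $l,l',k'$ and one position of $P$ have excess $m+s$, and are covered by $s+1$ intervals. So $m+s\le(2-1/h)(s+1)$, which again gives $m\le2h-1$.

The total is at most $4h+2\le v$.

Finally, let $k$ be among the first $Q/2$ positions and $l$ within $R$ of $k$. The first $Q$ letters are distinct. A pair of twins with letter $w_l$ would thus lie outside the first $Q$ positions. So would any other pair within distance $R$ carrying the letters $w_k\ne w_l$. Either contradicts (G3). The other end is symmetric. ∎

### 6.3. Construction of the balanced word

**Proof of Lemma 4.2.** We combine two classical tools: the pair property of maximal linear recurring sequences (Zierler, 1959), and the cycle joining used for de Bruijn sequences.

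*Splicing.* In a cyclic word, each factor $x_0\cdots x_{q-1}$ gives weight $q-d$ to $\{x_0,x_d\}$ for $0<d<q$. If two cyclic words share a factor of length $q$, rotate both to start with it and concatenate them. This *splice* adds their multisets of factors of length $q$, and hence their counts, weights and adjacencies. A *block* is a cyclic word of $q$ distinct letters. It gives weight $(q-d)+d=q$ to each of its pairs.

*One layer.* Suppose the letters are divided into $q$ types $t\in\mathbb Z_q$, and the letters of each type are labeled by $\mathbb F_p$. Let $\omega$ generate $\mathbb F_{p^2}^*$, and let $\mathrm{Tr}$ be the trace to $\mathbb F_p$. Consider the cyclic word
$$m\longmapsto\big(m\bmod q,\ \mathrm{Tr}\,\omega^m\big),\qquad m\in\mathbb Z_{q(p^2-1)}.$$
For $0<d<q\le p$ we have $\omega^d\notin\mathbb F_p$, so $y\mapsto(\mathrm{Tr}\,y,\mathrm{Tr}\,\omega^dy)$ is a bijection onto $\mathbb F_p^2$. Also $q$ and $p^2-1$ are coprime. Each letter of type $t$ is therefore followed at distance $d$ exactly once by each letter of type $t+d$, except when both labels are zero.

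Call this cycle, together with the block of zero labels in order of type, a *layer*. A layer has $p$ copies of each letter. Pairs of different types have weight $q$, pairs of equal type have weight $0$, and pairs of consecutive types are adjacent.

*Combining layers.* Name the letters $(a,z)\in\mathbb Z_q\times\{0,1\}^s$, and let $B_z$ be the block $(0,z)\cdots(q-1,z)$. In layer $j=0,\dots,s$, give $(a,z)$ the type $a+z_j$, with the convention $z_0=0$. Listing $B_z$ in order of type then gives a rotation of $B_z$.

Since $q(p-1)<p^2-1$, there is a $y$ with $\tau_t=\mathrm{Tr}(\omega^ty)\ne0$ for all $0\le t<q$. Fix $\zeta\in\mathbb F_p\setminus\{0,1\}$. Both label sequences $(\tau_t)$ and $(\zeta\tau_t)$ occur in the cycle, starting at type $0$.

Fix distinct nonzero $e,e'\in\{0,1\}^s$. In every layer, label $B_0$ by $(\tau_t)$. In layer $0$, label $B_e$ by zeros and $B_{e'}$ by $(\zeta\tau_t)$. In the other layers, exchange the roles of $e$ and $e'$. The remaining labels are arbitrary.

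All cycles can now be spliced at $B_0$. The result contains rotations of both $B_e$ and $B_{e'}$, so all the zero blocks can be spliced in too. Call the resulting cyclic word $\Gamma$.

Every pair has weight at most $(s+1)q$ in $\Gamma$. If the weight of $(a,z),(a',z')$ is smaller, the two letters share a type in some layer, so $a-a'\in\{0,\pm1\}$. If $a-a'=\pm1$, they are adjacent in layer $0$. If $a=a'$, they are adjacent in any layer $j$ with $z_j\ne z'_j$.

*Opening the cycle.* For $i=1,\dots,r$, choose a permutation of the letters that fixes $B_0$ pointwise, as follows. It maps $q/2$ letters $(0,z)$ with $z\neq0$ onto the letters $(a,e)$ for which the $i$-th bit of $a$ is $0$. It maps $q/2$ letters $(1,z)$ with $z\ne0$ onto the rest of $B_e$. Let $\Gamma_i$ be the image of $\Gamma$. All pairs $(0,z),(1,z')$ are adjacent in $\Gamma$, so every pair in $B_e$ is adjacent in some $\Gamma_i$.

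Splice $\Gamma,\Gamma_1,\dots,\Gamma_r$ at $B_0$, postponing to the end the insertion of the zero block $B_e$ of layer $0$ of $\Gamma$. This last splice creates a factor $BB$, where $B$ is a rotation of $B_e$. Cut the cycle between these two copies to obtain $w^\circ$.

Before the cut, each letter has $(r+1)(s+1)p$ copies, all weights are at most $W$, and pairs of smaller weight are adjacent. The cut reduces only weights of pairs in $B_e$. It removes one adjacency, which that last block had added. All pairs in $B_e$ therefore remain adjacent, and $w^\circ$ has the required properties. ∎
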